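# Sharp Recording-Time Thresholds for Inferring Weak Instantaneous Synapses with Unknown Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

How long must two neurons be recorded before a synapse of unknown delay between them can be found? We answer this question for identical leaky integrate-and-fire neurons with independent white-noise inputs and instantaneous synapses, in the limit of small efficacy $J$. Spike times are exact, or are binned with a width that is a positive power of $J$. If $\nu$ is the firing rate and $\sigma^2$ the noise intensity, the critical recording time is $\pi\sigma^2/(\nu^2J^2)$. Above it, a filtered cross-correlogram finds the synapse and its delay. Below it, no test with vanishing false-alarm probability detects an inhibitory synapse. For an excitatory synapse with exact spike times we compute the best detection probability, which lies strictly between 0 and 1. We then find the sharp threshold for recovering all the synapses among $N$ recorded neurons of a recurrent network, when $N$ is polynomial and the in-degree subpolynomial in $1/J$. Hidden neurons are allowed. This threshold is still of order $J^{-2}$, without a factor $\log N$, and it depends explicitly on the time-bin.

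## Introduction

Synapses have been sought in cross-correlograms since the 1960s [1], and it was noticed early that excitation and inhibition are not equally visible there [2]. Capone *et al.* [3] studied the problem for integrate-and-fire networks with instantaneous synapses and heterogeneous delays. They estimated each delay from the extremum of the correlogram and then fitted a kinetic Ising model at that lag. They found that the response in one time-bin is quadratic in the efficacy, and that small bins favor excitation while obscuring inhibition. They also noted that searching over lags gives unconnected pairs spurious couplings of extreme-value type. It remained open which of these difficulties belong to the method and which to the data.

Rigorous recording-time bounds are available for models defined by transition rates or firing intensities: Glauber dynamics [4], Galves–Löcherbach networks [5] and Hawkes processes [6, 7]. For sparse, weakly coupled Hawkes networks, a time of order $\log N$ is necessary and sufficient [7]. A threshold neuron with instantaneous synapses falls outside these models, because its response to an input is singular. For such neurons there are likelihood methods [8], linear-response theories of the correlogram [9, 10], an analysis of the instantaneous nonlinear response [11], and a recent inversion of high-frequency correlations [12]. We know of no result that identifies the minimal recording time with its constant when the delays are unknown.

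Here we find that time for weak, sparse synapses and white-noise input. The lower bounds hold for every procedure, and the upper bounds use only pairwise correlograms. The useful information is spread evenly over the logarithm of the lag that follows the delay, so searching for the delay amounts to searching a log-correlated random field.

Several ideas come from elsewhere. The Gaussian counterpart of our single-synapse threshold is the critical point of multiplicative chaos [13], read as a statement about random shifts [14]. An analogous detection threshold on trees appears in [15]. Our lower bound adapts the size-biasing arguments of [16, 17]. The balance between false positives and misses in our network formula is familiar from variable selection [18]. Locating a singularity of fixed amplitude in a Poisson intensity is treated in [19].

## Results

We consider a finite network of identical neurons,

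$$dV_i=(I-V_i/\tau)\,dt+\sigma\,dB_i+\sum_{j\ne i}J_{ij}\,dN_j(t-\delta_{ij}),\tag{1}$$

where the $B_i$ are independent Brownian motions and $N_j$ counts the spikes of neuron $j$. A neuron fires when $V_i\ge\theta$. It is then held at a reset value below $\theta$ for a time $\tau_0>0$, during which it ignores its inputs. Simultaneous inputs are added, and all neurons start from reset at time 0. The delays lie in $[\delta_{\min},\delta_{\max}]$, with $0<\delta_{\min}<\delta_{\max}$.

Let $\nu$ be the rate of an isolated neuron, $T$ the recording time, and $J>0$ the scale of the efficacies. Put

$$\varepsilon=J^2/\sigma^2,\qquad \lambda=\nu^2T\varepsilon .$$

The noise moves the potential by about $J$ in time $\varepsilon$. By the quadratic law of [3], $\lambda$ is asymptotically the mean number of spikes that an excitatory synapse triggers instantaneously during the whole recording.

All limits are $J\to0$, with $\lambda$ and the parameters of the neuron fixed. Spikes are recorded in bins of width $\Delta=\varepsilon^\beta$, where $0<\beta\le\infty$ is fixed and $\beta=\infty$ means exact times. We write

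$$\rho=\max(\Delta,\varepsilon),\qquad L=\log(1/\rho).$$

### One synapse with an unknown delay

Take two neurons that are either unconnected or joined by a single synapse $j\to i$. The synapse has a given efficacy, $+J$ or $-J$, and an unknown delay $\delta$. Among tests whose false-alarm probability tends to 0, let $\mathcal P(\lambda)$ be the supremum of $\limsup_{J\to0}\inf_\delta\Pr_\delta(\text{detection})$.

**Theorem 1.**

(a) *If $\lambda>\pi$, then $\mathcal P(\lambda)=1$. Moreover, for every $\eta>0$ the delay can be estimated to within $\rho^{1-\eta}$ with probability tending to 1.*

(b) *If $\lambda<\pi$, and either the synapse is inhibitory or $\beta\le1$, then $\mathcal P(\lambda)=0$. Moreover, $\inf_\delta\Pr_\delta(|\hat\delta-\delta|\le r)\to0$ for every estimator $\hat\delta$ and every tolerance $r\to0$.*

(c) *If $\lambda<\pi$, the synapse is excitatory and spike times are exact, then*
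$$\mathcal P(\lambda)=1-(1+\lambda)e^{-\lambda}.$$

(d) *If the delay is known, both error probabilities can be made to vanish for every $\lambda>0$.*

The threshold at $\pi$ is therefore due to ignorance of the delay. The advantage of excitation in (c) comes from the chance that two spikes are triggered at exactly the same lag.

### A score that uses all time scales

Fix a small $\eta>0$. Regroup the data into bins of width $a\sim\rho^{1-\eta}$, and choose an integer $M$ with $b=Ma\sim\rho^\eta$. Let $C_{ij}(d)$ count the pairs in which a spike of $i$ falls $d$ bins after a spike of $j$. Only spikes of $j$ before time $T-\delta_{\max}-1$ are used.

Fix an integer $k_0$ with $b^{k_0}\le\varepsilon$. Let $\Psi\in\mathbb R^M$ be the component of $(m^{-1/2})_{m\le M}$ orthogonal to the polynomials in $m$ of degree less than $k_0$. For $\delta_{\min}-a\le da\le\delta_{\max}$, define

$$S_{ij}(d)=\frac1{\sqrt{\nu^2Ta}}\sum_{m=1}^M\Psi_m\,C_{ij}(d+m).\tag{2}$$

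Given a level $\chi$, the procedure declares a synapse if $\max_d|S_{ij}(d)|\ge\chi\log M$. It reads the sign and the delay $da$ at the maximizer.

The constant $\pi$ can be understood heuristically as follows. At a time $h\gg\varepsilon$ after an input, the firing rate changes by the relative amount $\pm\sqrt{2\varepsilon/(\pi h)}$. The score at the true delay is then about $\pm\gamma\log M$, where

$$\gamma=\sqrt{2\lambda/\pi}.$$

For an unconnected pair the score has variance about $\log M$, and its maximum over the lags is about $\sqrt2\log M$. The two values cross at $\lambda=\pi$.

### Recovery of a network, and the role of the time-bin

Fix $C_0\ge1$, and let $K\ge1$ satisfy $\log K=o(L)$. Call a network *admissible* if every neuron receives at most $K$ synapses and every nonzero efficacy satisfies $J\le|J_{ij}|\le C_0J$. Loops and any finite number of hidden neurons are allowed. We record $N$ neurons, with $\log N/L\to\alpha\in[0,\infty)$. Set

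$$\lambda_c=\pi\left(\sqrt{1+2\alpha}+\sqrt\alpha\right)^2 .$$

**Theorem 2.**

(a) *If $\lambda>\lambda_c$, the procedure with suitable $\eta$ and $\chi$ finds exactly the synapses among the recorded neurons, with their signs, and with their delays to within $b$. Its probability of success tends to 1 uniformly over admissible networks.*

(b) *If $\alpha>0$ and $\lambda<\lambda_c$, then for every procedure the worst-case probability of finding the set of synapses tends to 0. This holds even if no neuron is hidden and all synapses have the same known efficacy, of either sign.*

The critical recording time is thus

$$T_c=\frac{\pi\sigma^2}{\nu^2J^2}\left(\sqrt{1+\frac{2\log N}{L}}+\sqrt{\frac{\log N}{L}}\right)^2,\qquad L=\log\frac1{\max(\Delta,\,J^2/\sigma^2)}.\tag{3}$$

For a single pair, the time-bin does not affect the threshold. For a large network, finer bins lower it until $\Delta$ reaches $J^2/\sigma^2$, and further refinement gains nothing at leading order.

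## Discussion

In the regime studied here, excitation and inhibition require the same time for reliable recovery, and small bins harm neither. The trade-off in the choice of the bin found in [3] is therefore not an intrinsic obstacle to finding synapses, signs and delays.

A single bin of width much larger than $\varepsilon$ carries an excess of at most about $\sqrt{8\lambda/\pi}$ standard deviations, which is bounded. The score (2) carries about $\gamma\sqrt{\log M}$. This suggests that peak-picking at such widths loses a logarithmic factor in recording time, although we have not proved a lower bound for that particular rule.

The theorems are asymptotic, and $L$ is only logarithmically large. For realistic efficacies, Eq. (3) should be read as a scale, and we have not tested it in simulations. White noise is the diffusion approximation used in the analysis of [3], whereas the simulations there use Poisson input. We do not treat dense or bursting networks, or synapses with a finite rise time. The critical values of $\lambda$ remain open, as does the subcritical excitatory power for $1<\beta<\infty$.

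## Materials and Methods

### Conventions

Put $X=(\theta-V)/\sigma$. Between events, $dX=(\mu-X/\tau)\,dt+dB$ for a constant $\mu$. The neuron fires when $X\le0$ and is reset to $x_*>0$. A synaptic input, or *kick*, replaces $X$ by $X-\kappa$, where $\kappa=J_{ij}/\sigma$.

Fix $\ell<1/4$ with $8\ell<\min(\tau_0,\delta_{\min},\delta_{\max}-\delta_{\min})$. A *window* is a time interval of length $4\ell$, which we identify with $[0,4\ell]$. A neuron fires at most once in a window. All the kicks that it will receive there are determined when the window opens.

The *state* at the opening is a pair $(t_0,x)$. Either $t_0=0$ and $X=x>0$, or the neuron leaves its refractory period at time $t_0>0$ from $x=x_*$. The *outcome* of the window is the spike time if there is a spike, and the final state otherwise. Without kicks, its law is $P_0$ and the density of the spike time is $f$.

Constants $C,c>0$ may change from line to line and are uniform in the state. Note that $L\asymp\log(1/\varepsilon)$, and that each neuron fires at most $C/\varepsilon$ times during the recording. We set $h_+^{-1/2}=0$ for $h\le0$.

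### The membrane potential between spikes

Let $g_t(x,y)$ be the Gaussian transition density of $X$ without threshold, with mean $m_t(x)$ and variance $v_t$. Let $q_t(x,y)$ be the density of the process killed at 0, and $k_t(x)$ the first-passage density. Put $s_t=\tau\sinh(t/\tau)$.

**Lemma 1.** *For $t\le4\ell$,*
$$q_t(x,y)=g_t(x,y)\big(1-e^{-2xy/s_t}\big)R_t(x,y),\qquad k_t(x)=g_t(x,0)\frac{x}{s_t}R_t(x,0).\tag{4}$$
*Here $|\log R_t|\le Ct$, and $\log R_t$ is uniformly Lipschitz in $x$, in $y$ and, locally, in $\mu$. For the process conditioned to go from $x$ to $y\ge0$ in time $t$ without touching 0 earlier,*
$$E[1/X_u]\le C\Big(\sqrt{u(t-u)/t}+x(t-u)/t\Big)^{-1}.\tag{5}$$

*Proof.* In the clock $\omega(t)=\tau(e^{2t/\tau}-1)/2$, the process $e^{t/\tau}X_t$ is a Brownian motion started at $x$ plus the function $\Gamma(\omega)=\mu\tau(\sqrt{1+2\omega/\tau}-1)$. Put $\Phi=\omega(t)$ and $y'=e^{t/\tau}y$. Let $D$ be the path minus its chord, and $\tilde\Gamma$ the function $\Gamma$ minus its chord.

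By the Cameron–Martin formula, the law of the path given $X_t=y$ has density
$$H=\exp\Big(-\int_0^\Phi\Gamma''D-\tfrac12\int_0^\Phi\tilde\Gamma'^2\Big)$$
with respect to the Brownian bridge from $x$ to $y'$. That bridge stays positive with probability $1-e^{-2xy'/\Phi}=1-e^{-2xy/s_t}$. This gives the first formula in (4), where $R_t$ is the mean of $H$ under the bridge conditioned to stay positive. The second follows from $k_t(x)=\frac12\partial_yq_t(x,0)$.

At position $z$, the conditioned bridge has drift
$$\frac{y'-z}{\Phi-\omega}+\partial_z\log\big(1-e^{-2zy'/(\Phi-\omega)}\big).$$
The second term decreases in $z$ and lies in $(0,1/z]$. The comparison theorem for one-dimensional diffusions now gives two facts.

First, $D$ lies between a Brownian bridge from 0 to 0 and a Brownian excursion. Hence $\sup|D|/\sqrt t$ has Gaussian tails, uniformly in $x$ and $y$. This bounds $\log R_t$, its derivative in $\mu$, and $EH^2$.

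Second, raising $x$ by $\zeta$ raises the path by an amount in $[0,\zeta]$, and so changes $D$ by at most $\zeta$. By time reversal the same holds for $y'$. This gives the Lipschitz bounds.

Finally, the path dominates the one that ends at 0, which is the norm of a three-dimensional Brownian bridge. A three-dimensional Gaussian vector $G$ of covariance $v\,\mathrm{Id}$ satisfies $E|G|^{-2}\le C/(v+|EG|^2)$. The Cauchy–Schwarz inequality gives (5). ∎

In particular, $k_t(x)\le Cxt^{-3/2}e^{-cx^2/t}$. The function $k$ solves the backward equation and vanishes at $x=0$. Standard interior and boundary parabolic estimates therefore bound each of its derivatives on $\{t\ge\ell/2\}\cup\{x\ge x_*/4\}$, with $k$ extended by zero to $t\le0$. (The Gaussian decay absorbs the linear growth of the drift.) Thus **every derivative of $f(t)=k_{t-t_0}(x)$ is bounded on $[\ell,4\ell]$, uniformly in the state.**

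### Response to one kick

**Lemma 2.** *Let one small kick $\kappa$ arrive at $u\in[\ell,3\ell]$. The law of the outcome is $wP_0$ plus an atom, of mass $e(u)$, at the spike time $u$. On spikes before $u$ we have $w=1$. There is a function $\Omega(t)\ge1$, independent of $u$, with $f\Omega^4\le C$ on $[\ell,4\ell]$, such that on a spike at $t=u+h$*
$$|w-1|\le\Omega|\kappa|h^{-1/2}\qquad(h>0),\tag{6}$$
$$\big|w-1-\kappa\sqrt{2/(\pi h)}\big|\le\Omega\,(|\kappa|+\kappa^2/h)\qquad(h\ge\kappa^2).\tag{7}$$
*Also $E_0[|w-1|^3;\text{ no spike}]\le C|\kappa|^3$. If $\kappa<0$, then $e(u)=0$. If $\kappa>0$, then $e(u)=f(u)\kappa^2+O(\kappa^3)$ and $e(u)\le\Omega(u)f(u)\kappa^2$.*

*Proof.* For $t>t_0$ put $A=(1+x)/(t-t_0)$ and $\Omega=CAe^{C|\kappa|A}$. The Gaussian bound on $k$ gives $f\Omega^4\le C$, both when $t_0=0$ and when $x=x_*$.

If $t_0\ge u$, the kick is ignored and $w=1$. Then (7) holds because $h^{-1/2}\le CA$. From now on assume $t_0<u$.

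*Upper bounds.* Write the outcome as $(t,y)$, with $y=0$ for a spike and $t=4\ell$ otherwise. Let $\Pi_1$ and $\Pi_2$ be the non-Gaussian factors in (4) for the portions of the path before and after $u$. We view them as functions of the position at time $u$, extended by zero to negative positions. The density of the outcome is
$$\int g_{u-t_0}(x,z)\,\Pi_1(z)\,g_h(z-\kappa,y)\,\Pi_2(z-\kappa)\,dz .$$
Replace $z$ by $z+c_1\kappa$, where $c_1=e^{-2h/\tau}v_{u-t_0}/v_{t-t_0}\in[0,1]$. The product of the two Gaussians becomes its value without the kick, multiplied by
$$G=g_{t-t_0}(x,y+\kappa e^{-h/\tau})/g_{t-t_0}(x,y).$$
Therefore
$$w=G\,E_0\left[\frac{\Pi_1(X_u+c_1\kappa)\,\Pi_2(X_u-(1-c_1)\kappa)}{\Pi_1(X_u)\,\Pi_2(X_u)}\,\middle|\,\text{outcome}\right].$$

Each $\Pi$ is an increasing concave function vanishing at 0, times a log-Lipschitz factor. The two shifts have opposite signs, so the ratio differs from 1 by at most $C|\kappa|(1+1/X_u)$. Since either $u-t_0\ge\ell$ or $x=x_*$, Eq. (5) bounds the conditional mean of $1/X_u$ by $Ch^{-1/2}$.

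For a spike, $|\log G|\le C|\kappa|A$, which proves (6). Without a spike, $h\ge\ell$ and $|\log G|\le C|\kappa|(1+|y-m_{t-t_0}(x)|)$. The last quantity has Gaussian tails, which proves the moment bound.

*The leading term.* Let $c_2$ be a small constant. If $A\sqrt h>c_2$, the bounds just obtained give $|w-1|\le C|\kappa|Ae^{C|\kappa|A}$, and (7) follows.

Otherwise $h\le(t-t_0)/2$. By Lemma 1, the density $F(z)=q_{u-t_0}(x,z)$ just before the kick satisfies
$$F(z)=2f(u)\,z\,e^{\Theta(z)},\qquad\Theta(0)=0,\qquad|\Theta'(z)|\le CA(1+z),\tag{8}$$
and
$$k_h(z)=k_h^0(z)\,e^{O(z+z^2+h)},\qquad k_h^0(z)=z(2\pi h^3)^{-1/2}e^{-z^2/2h}.$$
We have $\int_0^\infty2zk_h^0\,dz=1$ and $\int_0^\infty k_h^0\,dz=(2\pi h)^{-1/2}$. Rescaling $z$ by $\sqrt h$ gives
$$f(t)=\int_0^\infty Fk_h\,dz=f(u)\big(1+O(A\sqrt h)\big),$$
$$(w-1)f(t)=\int_0^\infty\big(F(z+\kappa)-F(z)\big)k_h(z)\,dz=f(u)\Big(\frac{2\kappa}{\sqrt{2\pi h}}+O(|\kappa|A+\kappa^2/h)\Big).$$
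The term $\kappa^2/h$ covers the range $z<|\kappa|$. Dividing proves (7).

Finally, $e(u)=\int_0^\kappa F$ for $\kappa>0$. Formula (8) always holds with $A$ evaluated at $t=u$, and it gives both claims about $e(u)$. ∎

### Response to several kicks

**Lemma 3.** *Let kicks $\kappa_k$ arrive at times $u_k$, with $\sum|\kappa_k|\le\Lambda$ and $\Lambda$ small. Let $\varphi$ be supported in $[2\ell,3\ell]$, with total variation $\|\varphi\|_{TV}$. Evaluate it at the spike time, with value 0 if there is no spike. Then*
$$E\varphi=\int\varphi f+\sqrt{\frac2\pi}\sum_k\kappa_k\int\varphi(t)f(t)(t-u_k)_+^{-1/2}dt+O\Big(\Lambda\|\varphi\|_1+\Lambda^2\log\frac1\Lambda\,\|\varphi\|_{TV}\Big).\tag{9}$$

*Proof.* Merge simultaneous kicks, discard those after $3\ell$, and switch the others on in chronological order. Let $v(z)$ be the mean of $\varphi$ for a neuron that starts from $z$ at time $u_k$ and receives no further kicks. Set $v(z)=\varphi(u_k)$ for $z\le0$. Switching on kick $k$ changes $E\varphi$ by
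$$\int\big(v(z-\kappa_k)-v(z)\big)F_k(dz),$$
where $F_k$ is the sub-probability law, just before $u_k$, of a non-refractory neuron that has not fired.

If $u_k<\ell$, the derivative bounds on $k$ make $v$ Lipschitz with constant $C\|\varphi\|_1$. Both this change and the corresponding main term in (9) are then $O(|\kappa_k|\|\varphi\|_1)$. For every $u_k$, the same bound holds for the part of the integral over $z\ge x_*/2$.

It remains to treat $u_k\ge\ell$ and $z<x_*/2$. Earlier kicks add to the free path a deterministic function bounded by $\Lambda$. The density of $F_k$ therefore lies between the kernels killed at the levels $\pm\Lambda$, evaluated at an endpoint displaced by at most $\Lambda$. Moving the killing level amounts to translating $x$ and $y$ and changing $\mu$ by $O(\Lambda)$. By (4), this density differs by $O(\Lambda)$ from the one without earlier kicks. Here we use that either $u_k-t_0\ge\ell$, or $x=x_*$ is bounded away from $z$.

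Under a common noise, the first-passage time is monotone in the starting point. Hence $\|v\|_{TV}\le\|\varphi\|_{TV}$, and
$$\int|v(z-\kappa_k)-v(z)|\,dz\le|\kappa_k|\|\varphi\|_{TV}.$$
So kick $k$ has the effect that it would have alone, up to $O(|\kappa_k|\|\varphi\|_1+\Lambda|\kappa_k|\|\varphi\|_{TV})$. Lemma 2 gives that effect as the main term in (9), up to $O(|\kappa_k|\|\varphi\|_1+\kappa_k^2\log(1/|\kappa_k|)\|\varphi\|_\infty)$. Summing over $k$ completes the proof. ∎

In an admissible network we may take $\Lambda=C_0K\sqrt\varepsilon=\varepsilon^{1/2-o(1)}$.

### Counting spikes in the network

**Lemma 4.** *In an admissible network, each of the following statements holds outside an event of probability at most $e^{-T^c}$ for large $T$, uniformly in the network and in the choices made.*

(a) *Fix $\zeta>0$. Let $i\ne j$, $0\le t_1\le\delta_{\max}$ and $u\in[\ell,3\ell]$. For each spike $s\le T$ of $j$, open a window of $i$ at time $s+t_1+o(1)$, and let $f_s$ be its density $f$. Then $|\sum_sf_s(u)-\nu^2T|\le\zeta T$.*

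(b) *Let $\mathcal I\subset[-2\delta_{\max},2\delta_{\max}]$ be an interval with $\sqrt\varepsilon\le|\mathcal I|\le\ell/2$. For any neurons $j$ and $k$, at most $C|\mathcal I|T+T^{2/3}$ pairs of distinct spikes $s\le T$ of $j$ and $s'$ of $k$ satisfy $s'-s\in\mathcal I$.*

*Proof.* (a) Cut time into blocks of a large integer length $D$.

We first control the states at the starts of blocks. Let $O_n$ be the oscillation of a neuron's Brownian motion on $[n-1,n]$. Variation of constants from the last reset gives
$$X(t)\le C+C\sum_{n\le t+1}e^{-(t-n)/\tau}O_n .$$
The $O_n$ are independent and have Gaussian tails. By a Chernoff bound, the average of the right side over the starts of blocks is at most $C$, except with exponentially small probability. Thus at most a fraction $C/R$ of the blocks start with $X_i>R$ or $X_j>R$.

Next take two isolated neurons started with $X\le R$. They are independent, and their spike densities tend to $\nu$ by the renewal density theorem. The mean of $\sum f_s(u)$ over a block is the integral of the product of these two densities, at lag $t_1+u$. It is therefore $\nu^2D+o(D)$ as $D\to\infty$, uniformly in the initial states.

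Now fix $R$ and $D$. Drive $i$, $j$ and their isolated copies by the same noises, from the same states. The kicks in the block have total size $O(D\Lambda)\to0$. A diffusion that reaches 0 enters the negative half-line at once, so the spike times and the states converge to those of the copies. The value $f(u)$ is bounded and continuous in the state, including across a spike and across the end of refractoriness. By compactness, the mean block sums therefore agree up to $o(1)$ and a bounded end effect. This is uniform in the initial states, the kicks, $t_1$ and $u$. It also holds for the supremum and infimum over the $o(1)$ shifts.

Block sums are bounded by $CD$ and are determined by the end of the next block. Apply Azuma's inequality to the even and the odd blocks separately. Choosing first $R$ and then $D$ large proves (a).

(b) Exchanging $j$ and $k$ if needed, assume that the center of $\mathcal I$ is nonnegative. Cut time into cells $E$ of length $|\mathcal I|$, and condition on the history up to $2\ell$ before $E+\mathcal I$ begins. Neurons are regarded as refractory before time 0.

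If $k\ne j$, the counts $N_j(E)$ and $N_k(E+\mathcal I)$ are conditionally independent, because no new spike is delivered within $4\ell$. If $k=j$, distinct spikes are more than $\tau_0$ apart, so we may assume that $E$ lies in the past. In both cases Lemma 3 bounds the conditional mean of $N_k(E+\mathcal I)$ by $C|\mathcal I|$.

The number of pairs arising from one unit of time is thus bounded. Its mean, given the history a fixed time earlier, is at most $C|\mathcal I|$. Azuma's inequality along finitely many arithmetic progressions of unit intervals proves (b). ∎

### Analysis of the score

Define $\bar S_{ij}(d)=0$ if $J_{ij}=0$, and otherwise
$$\bar S_{ij}(d)=\gamma\,\frac{J_{ij}}J\,\log_+\frac b{\max(a,|da-\delta_{ij}|)} .$$

**Lemma 5.** *Suppose that $\varepsilon/a$, $a/b$ and $b$ are each at most a fixed positive power of $\varepsilon$. For fixed $\chi>0$, uniformly in admissible networks and in $i,j,d$,*
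$$\Pr\big(|S_{ij}(d)-\bar S_{ij}(d)|\ge\chi\log M\big)\le M^{-\chi^2/2+o(1)}.$$

*Proof.* Orthonormal polynomials of fixed degree on $\{1,\dots,M\}$ are uniformly $O(M^{-1/2})$. Their inner products with $(m^{-1/2})$ are therefore $O(1)$. Hence $\Psi_m-m^{-1/2}$ has supremum and total variation $O(M^{-1/2})$, and $\sum\Psi_m^2=\log M+O(1)$.

For each spike $s$ of $j$, open a window of $i$ at $2\ell$ before the start of bin $\lfloor s/a\rfloor+d+1$. These windows are disjoint and open at stopping times. The score is the sum over the windows of a step function $\varphi$ of the spike time, supported in $[2\ell,2\ell+b]$. It satisfies
$$\|\varphi\|_{TV}\le C\sqrt{\varepsilon/a},\qquad\|\varphi\|_1\le C\sqrt{\varepsilon b},\qquad\int\varphi^2=\frac{\log M+O(1)}{\nu^2T}.$$
We sum (9) over the $O(1/\varepsilon)$ windows, working on the events of Lemma 4.

*Baseline and remainders.* The integral of a polynomial over bin $m$ is a polynomial in $m$ of the same degree. So $\varphi$ annihilates polynomials of degree less than $k_0$, and $|\int\varphi f_s|\le Cb^{k_0}\|\varphi\|_1$. These terms sum to $o(1)$. The remainders in (9) sum to $O(K\sqrt b+K^2L\sqrt{\varepsilon/a})=o(1)$.

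*Kicks not caused by $s$.* A kick farther than $2\sqrt b$ from time $2\ell$ contributes $O(\varepsilon b^{1/4})$, and there are at most $K$ kicks per window. A nearer kick contributes $O(\varepsilon L)$. By Lemma 4(b), there are at most $CK(\sqrt b\,T+T^{2/3})$ nearer kicks in all. The total is $o(1)$.

*The kick caused by $s$.* It arrives at a time $u$ with $|u-2\ell|=|da-\delta_{ij}|+O(a)$. For almost every $h\in(0,b)$,
$$\varphi(2\ell+h)=(\nu^2T)^{-1/2}\big[(a\lceil h/a\rceil)^{-1/2}+O(b^{-1/2})\big].$$
Splitting the integral at $h=2\max(a,|u-2\ell|)$ gives
$$\int\varphi f_s\,(t-u)_+^{-1/2}dt=(\nu^2T)^{-1/2}\Big[f_s(2\ell)\log_+\frac b{\max(a,|da-\delta_{ij}|)}+O(1)\Big].$$
If the kick falls outside the window, the logarithm vanishes and its zero contribution fits the same estimate. By Lemma 4(a), these terms contribute $\bar S_{ij}(d)+o(L)$.

The conditional means thus sum to $\bar S_{ij}(d)+o(L)$. Now apply (9) to $\varphi^2$. The kick terms are $O(\Lambda a^{-1/2}\int\varphi^2)$, because $\varphi^2$ is constant on bins, and the remainders sum to $o(1)$. The conditional second moments therefore sum to $(1+o(1))\log M$.

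Freedman's inequality [20] states that a martingale with increments bounded by $B$ moves by $y$ or more, while its predictable variance is at most $v$, with probability at most $2\exp(-y^2/(2v+2By))$. Here $B=O(\sqrt{\varepsilon/a})$, and the lemma follows. ∎

**Proof of Theorem 2(a).** Since $\lambda>\lambda_c$, we can choose
$$\sqrt{2(1+2\alpha)}<\chi<\gamma-\sqrt{2\alpha}.$$
We have $\log M\sim(1-2\eta)L$, and there are at most $e^{(1+2\alpha+o(1))L}$ triples $(i,j,d)$. For small $\eta$, Lemma 5 shows that all of them satisfy $|S-\bar S|<\chi\log M$ with probability tending to 1. A score can then reach the level $\chi\log M$ only if $\bar S$ is nonzero and has the same sign. This requires a true synapse of that sign with $|da-\delta_{ij}|<b$.

Conversely, there are at most $NK=e^{(\alpha+o(1))L}$ true synapses. Each has $|\bar S|\ge\gamma\log M$ at $d=\lfloor\delta_{ij}/a\rfloor$. Lemma 5 with $\gamma-\chi$ in place of $\chi$ shows that, with probability tending to 1, none is missed. ∎

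**Proof of Theorem 1(a) and (d).** The case $\alpha=0$ above detects the synapse and locates its delay to within $Ma$.

To refine the estimate, choose $c\in(2/\gamma^2,1)$ and $\chi^2\in(2/c,\gamma^2)$. Scan again, within $(M+1)a$ of the current estimate, using a filter of length $M'\sim M^c$. The scanned values lie in a deterministic set of $O(M)$ lags around $\delta$, and $M\cdot M^{-c\chi^2/2+o(1)}\to0$. The same argument therefore reduces the error to $M'a$. Finitely many rounds reduce it to $\rho^{1-2\eta}$, and $\eta$ can be taken arbitrarily small.

For (d), use the single lag $d=\lfloor\delta/a\rfloor$ with $\chi=\gamma/2$. ∎

### An enlarged record for the lower bounds

Return to two neurons, with $\kappa=\pm\sqrt\varepsilon$. Draw $\delta$ uniformly from $[\delta_{\min},\delta_{\min}+\ell]$, and put $u=\delta-\delta_{\min}+\ell\in U=[\ell,2\ell]$. We give the observer extra information, which can only help.

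If $\beta>1$, reveal the exact spike times of $j$ and call all these spikes *sharp*.

If $\beta\le1$, we use a splitting in the spirit of [21]. The inter-spike density $f_*$ of $j$ has finite mean. It is Lipschitz, by the derivative bounds on $k$ and the Markov property. For consecutive spikes $s,s'$, let $f_-$ be the infimum of $f_*(s'-s)$ as both spikes range over their bins. Mark this interval independently with probability $1-f_-/f_*(s'-s)$.

Reveal the bins, the marks, and the exact times of the first spike, the last spike and the endpoints of marked intervals. These spikes are *sharp*. The other spikes are *blurred*. The joint density of times and marks does not depend on where the blurred spikes lie in their bins, so they are conditionally independent and uniform there.

An interval is marked with probability at most $\int\min(f_*,C\Delta)\le C\sqrt\Delta$. With probability $1-o(1)$ there are thus at most $\Delta^{1/4}T$ sharp spikes. When $\beta\le1$ we restrict to this event, whose probability does not depend on the synapse.

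To a sharp spike $s$, attach the window of $i$ that opens at $s+\delta_{\min}-\ell$. For a blurred spike, replace $s$ by the left end of its bin. These windows are disjoint. The kick arrives at time $u$ in a sharp window, and uniformly in $[u,u+\Delta]$ in a blurred one. Reveal every outcome, and the state of $i$ at all times outside the windows.

Let $P_u$ and $P_0$ now denote the laws of this record with and without the synapse, and put $\bar P=\ell^{-1}\int_UP_u\,du$. The dynamics outside the windows is the same under all these laws, so likelihood ratios factor over windows. In formulas for one window, $E_0$ is conditional on the past.

We use the following supermartingale bound repeatedly. Suppose that nonnegative factors, one per window, have conditional means at most $e^{c_n}$, with $c_n$ known when window $n$ opens. Then their product, multiplied by $e^{-\sum c_n}$, has mean at most 1.

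Fix $\zeta\in(0,1)$. In a blurred window, let $w_u$ be the density of the outcome with respect to $P_0$. In a sharp window, let $w_u$ be the function $w$ of Lemma 2, set to zero on spikes in $[u,u+\zeta\varepsilon]$. Then $(\prod w_u)P_0\le P_u$.

Put $\xi_u=w_u-1$, and let $\mathcal N_r$ be the event of a spike in $[u,u+r]$. The function $\xi_u$ vanishes on spikes before $u$. With constants depending on $\zeta$, we claim that
$$|\xi_u|\le C\Omega\sqrt{\varepsilon/\max(h,\rho)}\quad\text{on a spike at }u+h,\tag{10}$$
$$-C\varepsilon\le E_0\xi_u\le0,\qquad E_0|\xi_u|^3\le C\varepsilon,\tag{11}$$
$$E_0[\xi_u^2;\mathcal N_r^c]\le\frac2\pi\,\varepsilon f(u)\log\frac1r+C\varepsilon\qquad(\rho\le r\le\ell).\tag{12}$$
These bounds hold for all windows if $\beta>1$, and for the blurred windows if $\beta\le1$.

Indeed, (10) follows from (6), averaged over the kick time if the window is blurred. A blurred atom adds at most $\Omega\varepsilon/\Delta$ to $w_u$ on $[u,u+\Delta]$. Then (11) follows from (10) and Lemma 2. For $h\ge2\rho$, Eq. (7) gives
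$$\xi_u=\kappa\sqrt{2/(\pi h)}+O\big(\Omega\sqrt\varepsilon\,(1+\sqrt\rho/h)\big).$$
Squaring and integrating, with $f(u+h)=f(u)+O(h)$, gives (12). By (10), the bound (12) with $r=\rho$ also holds for the full moment $E_0\xi_u^2$.

When $\beta\le1$, the few sharp windows satisfy (11) and $E_0\xi_u^2\le C\varepsilon L$. Every one-window inequality below holds for them with $C\varepsilon L$ in place of $C\varepsilon$. Since $\Delta^{1/4}T\varepsilon L\to0$, they affect none of the bounds on products.

### The likelihood ratio averaged over the delay

We also need a weakened version of the synapse. For $0<\vartheta\le1$, put
$$\tilde w_u=w_u\quad\text{if }\vartheta=1,\qquad\tilde w_u=(1+\vartheta\xi_u)\mathbf 1\{|\xi_u|\le\tfrac12\}\quad\text{if }\vartheta<1.$$
The function $\tilde\xi_u=\tilde w_u-1$ satisfies $|\tilde\xi_u|\le2|\xi_u|$ and $\tilde\xi_u^2\le\vartheta^2\xi_u^2+8|\xi_u|^3$. It obeys (10)–(12), with the logarithmic term multiplied by $\vartheta^2$. Define
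$$W_u=\prod\tilde w_u,\qquad Q_u=W_uP_0,\qquad Z=\frac1\ell\int_UW_u\,du,\qquad Q=ZP_0 .$$
By (11), the mass of $Q_u$ lies in $[c,1]$.

Fix $\lambda'>\lambda$, and let $\mathcal G_u$ be the event $\varepsilon\sum_nf_n(u)\le\lambda'$, where the sum is over windows. Since $E_0W_u^2\le e^{CL}$, Lemma 4(a) and the Cauchy–Schwarz inequality give $Q_u(\mathcal G_u^c)\to0$ uniformly in $u$.

For a given $u$, divide $U$ into the shells $r/2<|u'-u|\le r$, with $r=\ell,\ell/2,\dots$. Stop at the value $r\in[\rho,2\rho)$, for which the shell is the whole ball $|u'-u|\le r$. Let $Z_r$ be the integral of $W_{u'}$ over the shell of radius $r$.

**Lemma 6.** *For $0<p\le1$ and $\bar p=p/(1+p)$,*
$$\int_{\mathcal G_u}Z_r^{\bar p}\,dQ_u\le C\,r^{\bar p\,[1-(1+p)\vartheta^2\lambda'/\pi]}.\tag{13}$$

*Proof.* In each window, put $y=1$ on $\mathcal N_r$ and $y=\tilde w_u$ elsewhere, and let $D=E_0[\tilde\xi_u;\mathcal N_r]$. Set $Y=\prod ye^D$. This product is the part of the likelihood ratio that $u$ shares with the delays in the shell.

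For $u'$ in the shell, with the convention $0/0=0$,
$$E_0[\tilde w_u\tilde w_{u'}/y]\le E_0\tilde w_{u'}+E_0[\tilde\xi_u\tilde w_{u'};\mathcal N_r]\le1+D+E_0[\tilde\xi_u\tilde\xi_{u'};\mathcal N_r].$$
The last term is at most $C\varepsilon$ by (10). Indeed, wherever both factors are nonzero, one is at most $C\Omega\sqrt{\varepsilon/r}$, and the other has only an inverse square-root singularity on an interval of length $r$. The supermartingale bound gives
$$\int(Z_r/Y)\,dQ_u\le Cr.\tag{14}$$

For $\xi\ge-1$ we have $(1+\xi)^{1+p}\le1+(1+p)\xi+\frac12p(1+p)\xi^2+C|\xi|^3$. Also $E_0[\tilde\xi_u;\mathcal N_r^c]\le-D$. Hence
$$E_0[\tilde w_uy^p]\le1-pD+\tfrac12p(1+p)E_0[\tilde\xi_u^2;\mathcal N_r^c]+C\varepsilon .$$
By (12) and the supermartingale bound,
$$\int_{\mathcal G_u}Y^p\,dQ_u\le C\,r^{-p(1+p)\vartheta^2\lambda'/\pi}.\tag{15}$$
Write $Z_r^{\bar p}=(Z_r/Y)^{\bar p}Y^{\bar p}$ and apply Hölder's inequality with (14) and (15). ∎

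### Below the threshold for one synapse

Let $\lambda<\pi$ and $\vartheta=1$. Choose $\lambda'$ and $p$ with $(1+p)\lambda'<\pi$. The bounds (13) are then summable over the shells, so $Z$ is tight under $Q$. For every event $E$ and every $R>0$, we have $Q(E)\le RP_0(E)+Q(Z>R)$. Therefore
$$P_0(E)\to0\quad\Longrightarrow\quad Q(E)\to0.\tag{16}$$

**Proof of Theorem 1(b).** The measure $P_u-Q_u$ is carried by records in which some sharp window has a spike in $[u,u+\zeta\varepsilon]$. If $\beta\le1$, its mass is $o(1)$. If the synapse is inhibitory, (6) bounds its mass by $C_1\sqrt\zeta$, with $C_1$ independent of $\zeta$. By (16), a test with vanishing false-alarm probability has average power at most $C_1\sqrt\zeta+o(1)$. Letting $\zeta\to0$ gives $\mathcal P(\lambda)=0$.

For the delay, we may assume $r\ge\rho$. Let $Z(u)$ be the integral of $W_{u'}$ over $|u'-u|\le2r$. Summing (13) over the shells of radius $O(r)$ shows that $Q_u(Z(u)>\eta)\to0$ for every $\eta>0$.

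Fix a record and an estimate $\hat u$. The set $\{u:|u-\hat u|\le r,\ Z(u)\le\eta\}$ lies within $2r$ of each of its points, so the integral of $W_u$ over it is at most $\eta$. The average probability of success is therefore at most $\eta/\ell+C_1\sqrt\zeta+o(1)$. Both $\eta$ and $\zeta$ are arbitrary. ∎

**Proof of Theorem 1(c).** Call a spike *triggered* if it coincides with a kick. By Lemmas 2 and 4(a), the conditional probabilities $e_n(u)$ are uniformly $O(\varepsilon)$, and their sum tends to $\lambda$ in $P_u$-probability. The number of triggered spikes thus converges in law to a Poisson variable of mean $\lambda$ [22].

Declare a synapse when two different pairs of spikes have exactly the same lag. Under $P_0$ this has probability zero. The power of this test is at least $1-(1+\lambda)e^{-\lambda}-o(1)$.

For the converse, let $Q'_u$ be the restriction of $P_u$ to the following event: exactly one window has a spike in $[u,u+\zeta\varepsilon]$, and that spike is triggered. Put $Q'=\ell^{-1}\int_UQ_u'\,du$. Then $Q+Q'\le\bar P$, and the mass of $Q+Q'$ is at least $(1+\lambda)e^{-\lambda}-C_1\sqrt\zeta-o(1)$. It suffices to prove (16) for $Q'$.

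Averaging over $u$ spreads out the single atom. If $t_n$ is the spike time in window $n$, the density of $Q'$ with respect to $P_0$ is
$$Z'=\frac1\ell\sum_{n:\,t_n\in U}\frac{e_n(t_n)}{f_n(t_n)}\prod_{n'\ne n}w_{t_n}(\text{outcome of }n').$$
Let $Z'_r$ be the sum of the terms for which $t_n$ lies in the shell of radius $r$ around $u$. We check (14) and (15) for $Z'_r$ and $Q'_u$, summing over the index $n_0$ of the triggered window.

For a term with $n\ne n_0$, integrate over $u'=t_n$ last. By Lemma 2 and (10), windows $n_0$ and $n$ each contribute a factor at most $C\varepsilon\sup f\Omega^2\le C\varepsilon$. The other windows together contribute a bounded factor, as in Lemma 6. There are $O(\varepsilon^{-2})$ pairs $(n_0,n)$, and the shell has length $O(r)$, so these terms total $O(r)$.

The term $n=n_0$ belongs to the innermost ball. There window $n_0$ contributes at most $Ce(u)^2/f(u)\le C\varepsilon^2$, and the sum over $n_0$ is $O(\varepsilon)=O(r)$. This proves (14).

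In (15), window $n_0$ contributes $O(\varepsilon)$, and the sum over $n_0$ leaves the bound unchanged. Finally, $Q'_u(\mathcal G_u^c)\le P_u(\mathcal G_u^c)\to0$. Hence $Z'$ is tight under $Q'$, and (16) holds for $Q'$. ∎

### Below the threshold for a network

**Proof of Theorem 2(b).** We first construct a measure on the records of one pair that is compatible with both the presence and the absence of the synapse.

Put $\vartheta=\sqrt{1+2\alpha}/(\sqrt{1+2\alpha}+\sqrt\alpha)$. Since $\lambda<\lambda_c$, there are $\lambda'>\lambda$, $\alpha_1\in(0,2\alpha)$, $\alpha_2\in(0,\alpha)$ and $p\in(0,1]$ such that
$$(1+p)\vartheta^2\lambda'/\pi<1+\alpha_1,\qquad(1+p)(1-\vartheta)^2\lambda'/\pi<\alpha_2 .$$
Summing (13) over the $O(L)$ shells and applying Markov's inequality gives $Q(Z>e^{\alpha_1L})\to0$.

Taylor's formula on $|\xi_u|\le\frac12$, together with (11), gives
$$E_0\big[\tilde w_u(\tilde w_u/w_u)^p\big]\le1+\tfrac12p(1+p)(1-\vartheta)^2E_0\xi_u^2+C\varepsilon .$$
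By (12), the supermartingale bound and Markov's inequality, $Q_u(W_u>e^{\alpha_2L}\prod w_u)\to0$.

Remove these two exceptional events from $Q_u$, average over $u$, and forget the extra information. This leaves a measure $\hat Q$ on the observed records of one pair, of mass $\hat c\in[c,1]$, such that
$$\hat Q\le e^{\alpha_1L}P_0,\qquad\hat Q\le e^{\alpha_2L}\bar P.\tag{17}$$

Now let $G$ be a uniformly random set of $n=\lfloor N/4\rfloor$ directed synapses with no neuron in common. Give them independent delays, distributed as above. Given $G$, the law $P_G$ of the record is a product with one factor $\bar P$ for each synapse.

Let $R_e$ be $d\hat Q/d\bar P$ evaluated on the pair $e\in G$. Under $P_G$ these variables are independent, have mean $\hat c$, and are at most $e^{\alpha_2L}=o(n)$. Their average therefore differs from $\hat c$ by $o(1)$ in mean square. For any estimator $\hat G$, (17) gives
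$$\hat c\,P_G(\hat G=G)\le\frac1n\sum_{e\in G}E_G[R_e;\hat G=G]+o(1)\le\frac{e^{\alpha_1L}}n\sum_{e\in G}P_{G\setminus e}(\hat G=G)+o(1).$$

Average over $G$. Given $G\setminus e$, the synapse $e$ is uniform among at least $N^2/5$ candidates for large $N$, and the corresponding events $\{\hat G=G\}$ are disjoint. The average probability of success is thus at most $Ce^{\alpha_1L}N^{-2}+o(1)$. This tends to 0 because $\alpha_1<2\alpha$. ∎

## References

1. Perkel DH, Gerstein GL, Moore GP (1967) Neuronal spike trains and stochastic point processes. II. Simultaneous spike trains. Biophysical Journal 7: 419–440.
2. Aertsen AMHJ, Gerstein GL (1985) Evaluation of neuronal connectivity: sensitivity of cross-correlation. Brain Research 340: 341–354.
3. Capone C, Filosa C, Gigante G, Ricci-Tersenghi F, Del Giudice P (2014) Inferring synaptic structure in presence of neural interaction time scales. arXiv:1408.1015.
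4. Bresler G, Gamarnik D, Shah D (2018) Learning graphical models from the Glauber dynamics. IEEE Transactions on Information Theory 64: 4072–4080.
5. De Santis E, Galves A, Nappo G, Piccioni M (2022) Estimating the interaction graph of stochastic neuronal dynamics by observing only pairs of neurons. Stochastic Processes and their Applications 149: 224–247.
6. Mossel E, Sridhar A (2026) Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717.
7. Linkerhägner J, Bortolasi M, Baldassari L, de Hoop MV, Dokmanić I (2026) On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400.
8. Cocco S, Leibler S, Monasson R (2009) Neuronal couplings between retinal ganglion cells inferred by efficient inverse statistical physics methods. Proceedings of the National Academy of Sciences 106: 14058–14062.
9. Fourcaud N, Brunel N (2002) Dynamics of the firing probability of noisy integrate-and-fire neurons. Neural Computation 14: 2057–2110.
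10. Ostojic S, Brunel N, Hakim V (2009) How connectivity, background activity, and synaptic properties shape the cross-correlation between spike trains. Journal of Neuroscience 29: 10234–10253.
11. Helias M, Deger M, Rotter S, Diesmann M (2010) Instantaneous non-linear processing by pulse-coupled threshold units. PLoS Computational Biology 6: e1000929.
12. Wakhloo AJ, Mizera S (2026) Connectivity from activity in spiking neural networks. arXiv:2611.21592.
13. Kahane JP (1985) Sur le chaos multiplicatif. Annales des Sciences Mathématiques du Québec 9: 105–150.
14. Shamov A (2016) On Gaussian multiplicative chaos. Journal of Functional Analysis 270: 3224–3261.
15. Arias-Castro E, Candès EJ, Helgason H, Zeitouni O (2008) Searching for a trail of evidence in a maze. Annals of Statistics 36: 1726–1757.
16. Lyons R, Pemantle R, Peres Y (1995) Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. Annals of Probability 23: 1125–1138.
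17. Berestycki N (2017) An elementary approach to Gaussian multiplicative chaos. Electronic Communications in Probability 22: no. 27.
18. Butucea C, Ndaoud M, Stepanova NA, Tsybakov AB (2018) Variable selection with Hamming loss. Annals of Statistics 46: 1837–1875.
19. Dachian S (2006) Estimation of the location of a 0-type or ∞-type singularity by Poisson observations. arXiv:math/0611043.
20. Freedman DA (1975) On tail probabilities for martingales. Annals of Probability 3: 100–118.
21. Nummelin E (1978) A splitting technique for Harris recurrent Markov chains. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 43: 309–318.
22. Freedman D (1974) The Poisson approximation for dependent events. Annals of Probability 2: 256–269.
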